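# Optimal Realizations for the Maximum Laplacian Eigenvalue of Random Regular Graphs Have Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the maximum eigenvalue of the Laplacian over the edge weights is dual to a realization problem: place the nodes as near to the origin as possible while keeping adjacent nodes at distance at least one. Göring, Helmberg and Reiss showed that an optimal realization exists in dimension at most tree-width plus one, and on a line if the graph is bipartite. We prove that, for almost all regular graphs of fixed degree, the first bound can be improved only polynomially. For every $k\ge3$ there is a $c>0$ such that, asymptotically almost surely, every optimal realization of a random $k$-regular graph on $n$ nodes has dimension greater than $n^c$. More precisely, for any fixed $p>4$, restricting the dimension to $d$ raises the optimal value by a factor $1+\Omega(d^{-p})$, as long as $d$ is below a small power of $n$. The main tool is a polynomial rate in the Backhausz–Szegedy theorem on almost eigenvectors, which we obtain for the moments of bounded vectors at the two ends of the spectrum. The dimension bound also holds for the absolute algebraic connectivity.

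**Keywords:** spectral graph theory, semidefinite programming, eigenvalue optimization, embedding, random regular graphs, entropy

**MSC 2020:** 05C50; 05C80, 90C22, 60B20

## 1 Introduction

Consider a simple graph $G=(N,E)$ on $N=\{1,\dots,n\}$. For edge weights $w\ge0$, its Laplacian $L_w$ is the symmetric matrix with $x^\top L_wx=\sum_{ij\in E}w_{ij}(x_i-x_j)^2$. Göring, Helmberg and Reiss [10] investigated the problem

$$\min\Big\{\lambda_{\max}(L_w):\ w\in\mathbb R^E_+,\ \sum_{ij\in E}w_{ij}=|E|\Big\}\tag{1}$$

through its scaled semidefinite dual,

$$\begin{array}{rll}\omega(G):=\text{minimize}&\sum_{i\in N}\|v_i\|^2\\ \text{subject to}&\|v_i-v_j\|\ge1&\text{for } ij\in E,\\ &v_i\in\mathbb R^n&\text{for } i\in N.\end{array}\tag{2}$$

The *dimension* of a realization $V=[v_1,\dots,v_n]$ is its rank. They proved that some optimal realization has dimension at most $\mathrm{tw}(G)+1$, where $\mathrm{tw}$ denotes tree-width, and that dimension one suffices for bipartite graphs. The graphs on which they attain the first bound are built around a large clique. This leaves room for a much better bound on sparse graphs, in particular on those that are locally trees and hence locally bipartite.

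Later work has treated extremal realizations of particular graphs [17] and graphs for which uniform weights are optimal [20]. Excluded minors for small values of related signed rank parameters are studied in [2, 21]. For random regular graphs, the asymptotic *value* of semidefinite programs like (2) is accessible through Gaussian waves on the regular tree, see [8, 15]. Lower bounds on the *dimension* of embeddings of such graphs appear in [1, 16], but these rest on constraints between nonadjacent nodes. Problem (2) has no such constraints. Indeed, for bounded degree, a bounded dimension suffices to come within one percent of its optimum.

We show that the optimum itself requires polynomial dimension on almost every regular graph of fixed degree at least three (Theorem 7). This follows from a lower bound on the cost of restricting the dimension (Theorem 8). In consequence, every optimal solution of (1) produces a maximum eigenvalue of polynomial multiplicity (Corollary 9).

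The idea is as follows. A nearly optimal realization has nearly all edges of length about one, and its projections onto lines are almost eigenvectors of the adjacency matrix. In dimension $d$, the fourth moment of a random projection of a unit vector falls short of the Gaussian value by the factor $d/(d+2)$. On the other hand, Backhausz and Szegedy [5] proved that almost eigenvectors of random regular graphs are asymptotically Gaussian.

Their theorem is the closest earlier result, but it comes without a rate. He, Huang and Yau [12] identify the Gaussian limit of a fixed number of exact extreme eigenvectors, whereas we have to control all bounded almost eigenvectors at once. We do so with a polynomial rate (Theorem 11). From [5] we take the comparison of star and edge entropies, the smoothing by a Gaussian wave, and the linear algebra behind the weak form of Lemma 12. We replace their limiting arguments by an entropy inequality on the finite graph and a Hermite expansion. The spectral input is the local law of Huang and Yau [13].

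Section 2 specializes (1) and (2) to regular graphs and records upper bounds. Section 3 collects the properties of random regular graphs that we need. The main results are stated in Section 4, and the two longer proofs follow in Sections 5 and 6. Section 7 turns to the second smallest eigenvalue.

Throughout, the degree $k\ge3$ is fixed, $q:=k-1$, and $A$ is the adjacency matrix. A random $k$-regular graph is uniform among the simple ones on $N$, and *a.a.s.* means with probability tending to one as $n\to\infty$ with $kn$ even. Implied constants depend only on $k$ and on the other parameters declared fixed. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for the standard unit vectors, and $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor. Shannon entropy is denoted by $H$, differential entropy by $h$, and relative entropy by $D(\cdot\|\cdot)$.

## 2 The primal and dual problem for regular graphs

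By [10, Section 2], the optimal value of (1) is $|E|/\omega(G)$. Moreover, for every optimal $w$ the rows of every optimal $V$ lie in the eigenspace of $\lambda_{\max}(L_w)$. Let $\omega_d(G)$ be the optimal value of (2) with $\mathbb R^d$ in place of $\mathbb R^n$.

If $G$ is $k$-regular, then $\sum_{ij\in E}\|v_i-v_j\|^2=\operatorname{tr}V(kI-A)V^\top$. Hence, for every $\lambda\in\mathbb R$,

$$(k-\lambda)\|V\|^2-|E|=\sum_{ij\in E}\big(\|v_i-v_j\|^2-1\big)+\operatorname{tr}V(A-\lambda I)V^\top.\tag{3}$$

When $V$ is feasible and $\lambda$ is the least eigenvalue of $A$, both terms on the right are nonnegative. For random graphs this eigenvalue is close to $-2\sqrt q$, which suggests comparing $\omega(G)$ with

$$\omega_*:=\frac{|E|}{k+2\sqrt q}.$$

The following standard upper bounds set the scale for our results.

**Observation 1** *Every $k$-regular graph $G$ has an optimal realization of dimension at most $\sqrt{kn}$. Furthermore, $\omega_d(G)\le\big(1+O(\sqrt{\log(2d)/d})\big)\,\omega(G)$ for all $d\ge1$.*

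**Proof.** By Barvinok [6] and Pataki [18], some optimal Gram matrix has rank $r$ with $r(r+1)/2\le|E|$. This is the first claim.

For the second, note that $\omega(G)\ge n/4$ by (3) with $\lambda=-k$. Fix a proper coloring $\chi:N\to\{1,\dots,k+1\}$. The realization $v_i=\chi(i)\mathbf e_1$ settles bounded $d$, so assume that $d$ is large enough for $\tau:=\sqrt{8\log d/d}\le1/2$.

Take an optimal $V$. It satisfies $\|v_i\|<1$ by [10, Observation 5]. Multiply it by a $d\times n$ matrix with independent centered Gaussian entries of variance $1/((1-\tau)d)$. Call a node bad if its new norm exceeds $2$ or if it lies on an edge that is now shorter than one. The tail bound $2e^{-d\tau^2/8}$ for the chi-square distribution shows that the expected number of bad nodes is $O(n/d)$. Moving each bad node $i$ to $(2+\chi(i))\mathbf e_1$ restores feasibility. The expected objective value is at most $\omega(G)/(1-\tau)+O(n/d)$. ■

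## 3 Basic properties of random regular graphs

For $\operatorname{Im}z>0$, let $\zeta_z$ be the root of $q\zeta_z^2-z\zeta_z+1=0$ with $|\zeta_z|<1/\sqrt q$. On the infinite $k$-regular tree, the entry of $(A-zI)^{-1}$ for two nodes at distance $m$ is

$$g_m(z)=-\frac{\zeta_z^{m+1}}{1-\zeta_z^2}.$$

The Kesten–McKay law $\mu_{\rm KM}$ is determined by $g_0(z)=\int(u-z)^{-1}d\mu_{\rm KM}(u)$. It satisfies

$$\int\log|u-z|\,d\mu_{\rm KM}(u)=-\log|\zeta_z|-\frac{q-1}2\log|1-\zeta_z^2|.\tag{4}$$

Indeed, both sides are real parts of holomorphic functions with derivative $-g_0$, and their difference vanishes at infinity.

The *star* of a node consists of the node and its neighbors. We use the following consequence of [13, Theorems 1.2, 1.3 and 4.2].

**Theorem 2 (Huang and Yau)** *There is an $a=a(k)\in(0,1)$ such that a random $k$-regular graph a.a.s. has the following properties.*

1. *The eigenvalues of $A$ on $\mathbf 1^\perp$ have absolute value at most $2\sqrt q+n^{-a}$.*
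2. *Every $1$-Lipschitz function $\varphi$ satisfies $|\frac1n\operatorname{tr}\varphi(A)-\int\varphi\,d\mu_{\rm KM}|\le n^{-a}$.*
3. *There is a set $B$ of at most $n^{1-a}$ nodes, containing all nodes on triangles, such that*
$$\big|[(A-zI)^{-1}]_{jl}-g_{\operatorname{dist}(j,l)}(z)\big|\le n^{-a}$$
*whenever $j,l$ lie in the star of a node outside $B$ and $z=\pm2\sqrt q+\mathrm i\eta$ with $n^{-a}\le\eta\le1$.*

Part 2 follows from eigenvalue rigidity. Part 3 is the entrywise local law, with $B$ the set of nodes whose neighborhood of radius a small multiple of $\log n$ is not a tree.

From now on, $\lambda$ denotes one of the two numbers $\pm2\sqrt q$. We put

$$\zeta:=\frac{\lambda}{2q}=\pm\frac1{\sqrt q},\qquad \Lambda:=\frac12\log q-\frac{q-1}2\log\Big(1-\frac1q\Big),\qquad \rho_m:=\zeta^m\Big(1+m\,\frac{q-1}{k}\Big).$$

Thus $\Lambda$ is the limit of (4) as $z\to\lambda$. We have $\rho_1=\lambda/k$ and $\rho_2=(\lambda^2-k)/(kq)$. With $s_0:=qk/(q-1)^2$, direct computation gives

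$$s_0(1-2\zeta\rho_1+\zeta^2)=1,\qquad \rho_2-2\zeta\rho_1+\zeta^2=0,\qquad (1+\zeta^2)\rho_1-2\zeta=0.\tag{5}$$

These relations suggest a change of coordinates.

**Definition 3** *For $x\in\mathbb R^N$ and adjacent nodes $i,j$, let $\tilde x:=(A-\lambda I)x$ and $\hat x_{ij}:=x_j-\zeta x_i$. Choose a node $o$ and an ordering $j_1,\dots,j_k$ of its neighbors uniformly at random, and set*

$$\begin{aligned}x_\star&:=(x_o,x_{j_1},\dots,x_{j_k}),& x_e&:=(x_o,x_{j_1}),\\ \hat x_\star&:=(\hat x_{oj_1},\dots,\hat x_{oj_k}),&\hat x_e&:=(\hat x_{oj_1},\hat x_{j_1o}).\end{aligned}$$

*If $x$ is itself random, this choice is made independently of $x$.*

The laws of $x_e$ and $\hat x_e$ are invariant under exchanging the two coordinates. From $\lambda=2q\zeta$ and $q\zeta^2=1$ we obtain

$$\hat x_{j_1o}=\zeta\big(\hat x_{oj_2}+\dots+\hat x_{oj_k}\big)-\zeta\tilde x_o.\tag{6}$$

The linear maps $x_\star\mapsto(\hat x_\star,\tilde x_o)$ and $x_e\mapsto\hat x_e$ have determinants of absolute value $\sqrt q(1-1/q)$ and $1-1/q$. So every nondegenerate Gaussian vector $y$ satisfies

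$$h(y_\star)-\frac k2h(y_e)=h(\hat y_\star,\tilde y_o)-\frac k2h(\hat y_e)-\Lambda.\tag{7}$$

Next we construct a version of the Gaussian wave on the finite graph. The same constant $\Lambda$ appears in its entropy.

**Lemma 4** *Let $G$ have the properties in Theorem 2, and let $n^{-a/6}\le\theta\le\theta_0$ for a sufficiently small constant $\theta_0$. There are a number $\sigma^2=\Theta(\theta)$, a set $B_2$ of $O(\theta^6n)$ nodes, and a centered Gaussian vector $W\in\mathbb R^N$ with covariance matrix $\Sigma$ such that:*

1. *The eigenvalues of $\Sigma$ lie between $\Omega(\theta)$ and $O(\theta^{-3})$.*
2. *$\frac1n\mathbb E\|\tilde W\|^2\le\sigma^2+O(\theta^6)$.*
3. *$\frac1nh(W)\ge\frac12\log(2\pi e\sigma^2)-\Lambda-O(\theta)$.*
4. *$\Sigma_{jl}=s_0\rho_{\operatorname{dist}(j,l)}+O(\theta)$ for $j,l$ in the star of any node outside $B_2$.*
5. *For each node $i$, the covariance matrices of $(\hat W_{ij})_{j:\,ij\in E}$ and of each pair $(\hat W_{ij},\hat W_{ji})$ are $\succeq I/2$. They equal $I+O(\theta)$ if $i\notin B_2$.*

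**Proof.** Let $z=\lambda+\mathrm i\theta^2$. The equation for $\zeta_z$ reads $q(\zeta_z-\zeta)^2=\mathrm i\theta^2\zeta_z$. Hence both $|\zeta_z-\zeta|$ and $|\operatorname{Im}\zeta_z|$ are $\Theta(\theta)$. The derivative of $u^{m+1}/(1-u^2)$ at $u=\zeta$ is $\rho_m(1+\zeta^2)/(1-\zeta^2)^2$. Therefore the positive number $\kappa:=\operatorname{Im}g_0(z)$ is $\Theta(\theta)$, and

$$\operatorname{Im}g_m(z)=\kappa\,(\rho_m+O(\theta))\qquad\text{for } m=0,1,2.\tag{8}$$

Put $\sigma^2:=s_0\theta^2/\kappa$ and

$$\Sigma_0:=\sigma^2\big((A-\lambda I)^2+\theta^4I\big)^{-1}=\frac{s_0}\kappa\operatorname{Im}(A-zI)^{-1}.$$

Let $B_m$ be the set of nodes within distance $m$ of $B$, and define $\Sigma:=\Sigma_0+16\sum_{i\in B_1}\mathbf e_i\mathbf e_i^\top$. As $n^{-a}\le\theta^6$, we have $|B_2|=O(\theta^6n)$. Parts 1 and 2 follow directly from the formula for $\Sigma_0$.

For part 3, apply Theorem 2(2) to the $\theta^{-2}$-Lipschitz function $\log|u-z|$ and use (4):

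$$\frac1{2n}\log\det\Sigma\ge\frac1{2n}\log\det\Sigma_0=\log\sigma-\frac1n\log|\det(A-zI)|\ge\log\sigma-\Lambda-O(\theta).$$

By (8) and Theorem 2(3), the estimate in part 4 holds for $\Sigma_0$ on the star of every $i\notin B$. For $i\notin B_2$, the matrices $\Sigma$ and $\Sigma_0$ agree on that star. This proves part 4. Together with (5) and $\Sigma\succeq\Sigma_0$, it also proves part 5 for $i\notin B$. For $i\in B$ we have $\Sigma\succeq16I$ on the star of $i$, and the two linear maps in part 5 have singular values at least $1-1/\sqrt2>1/4$. ■

**Observation 5** *If $G$ has the properties in Theorem 2, then $\omega(G)=(1+O(n^{-a/6}))\,\omega_*$.*

**Proof.** Take $\lambda=-2\sqrt q$. The lower bound follows from (3) and Theorem 2(1). For the upper bound, let $\theta=n^{-a/6}$, write $\Sigma$ as a Gram matrix, and normalize its vectors to unit vectors $u_i$. By Lemma 4(4), edges not meeting $B_2$ satisfy $\|u_i-u_j\|^2=2(1-\lambda/k)+O(\theta)$. Scale the $u_i$ by a common factor so that the shortest of these edges has length one. Then send the nodes of $B_2$ to unit vectors orthogonal to each other and to all remaining vectors. The result is feasible and has value $(1+O(\theta))\,\omega_*$. ■

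The last property bounds the entropy of a Gaussian vector by its local statistics. Its first step is the counting argument behind the star–edge inequality of [4].

**Lemma 6** *Let $b:=1/(20k)$. For a random $k$-regular graph, a.a.s. every Gaussian vector $y\in\mathbb R^N$ with mean in $[-1,1]^N$ and covariance matrix $n^{-b}I\preceq\Sigma\preceq n^bI$ satisfies*

$$\frac1nh(y)\le h(y_\star)-\frac k2h(y_e)+O(n^{-b/2}).$$

**Proof.** *Counting.* Let $\mathcal A$ be the set of integers of absolute value at most $\lceil n^{2b}\rceil$, and let $M:=|\mathcal A|$. For a fixed labeling $Y\in\mathcal A^N$, let $\nu_Y$ and $\mu_Y$ be the laws of $Y_\star$ and $Y_e$, and put $\Phi(Y):=H(\nu_Y)-\frac k2H(\mu_Y)$. We claim that a.a.s.

$$\log\sum_{Y\in\mathcal A^N}e^{-n\Phi(Y)}\le O(M^{k+1}\log n).\tag{9}$$

We work in the pairing model [7], in which each node has $k$ numbered half-edges. Let $\nu'_Y$ be the empirical distribution of the labeled stars, read in this numbering. It determines $\mu_Y$, and $H(\nu'_Y)\le H(\nu_Y)$ by concavity.

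Fix one of the at most $(n+1)^{M^{k+1}}$ possible distributions $\nu'$, with edge law $\mu$. There are at most $e^{nH(\nu')}$ ways to assign $(k+1)$-tuples to the nodes with distribution $\nu'$. Such an assignment marks each half-edge with its own label $\alpha$ and the label $\beta$ prescribed for its other end. The mark $(\alpha,\beta)$ occurs $m_{\alpha\beta}=kn\,\mu(\alpha,\beta)$ times.

The assignment comes from a labeling only if every mark $(\alpha,\beta)$ is paired with a mark $(\beta,\alpha)$. Using $(m-1)!\le((m-1)!!)^2\le m!$ for even $m$, the probability of this is

$$\frac{\prod_{\alpha<\beta}m_{\alpha\beta}!\,\prod_\alpha(m_{\alpha\alpha}-1)!!}{(kn-1)!!}\le\left(\frac{kn\prod_{\alpha,\beta}m_{\alpha\beta}!}{(kn)!}\right)^{1/2}\le(kn+1)^{M^2}e^{-\frac{kn}2H(\mu)}.$$

So the sum in (9) has expectation at most $(kn+1)^{2M^{k+1}}$. The pairing is simple with probability bounded away from zero, and Markov's inequality yields (9).

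Fix a graph satisfying (9). All randomness from here on comes from $y$ and from Definition 3. By the Gibbs variational inequality, every random labeling $Y\in\mathcal A^N$ satisfies

$$\frac1nH(Y)\le\mathbb E\,\Phi(Y)+O(M^{k+1}n^{-1}\log n).\tag{10}$$

*Averaging.* Let $\delta:=n^{-b}$ and $Y'_i:=\lfloor y_i/\delta\rfloor$, and let $Y_i$ be the element of $\mathcal A$ nearest to $Y'_i$. Concavity gives $\mathbb EH(\nu_Y)\le H(Y_\star)$. For the edges we need an estimate in the other direction.

The correlation of functions of two jointly Gaussian vectors is at most their largest canonical correlation [14, Chapter 10]. For the restrictions of $y$ to two edges, this is at most $n^b$ times the norm of the corresponding $2\times2$ block of $\Sigma$. The average of this norm over all pairs of directed edges is at most $2\|\Sigma\|/n\le2n^{b-1/2}$. Hence each $\mu_Y(\alpha,\beta)$ has variance $O(n^{2b-1/2})$. Since $-u\log u$ is $\frac12$-Hölder on $[0,1]$,

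$$\mathbb EH(\mu_Y)\ge H(Y_e)-O(M^2n^{b/2-1/8}).$$

By the choice of $b$, (10) becomes

$$\frac1nH(Y)\le H(Y_\star)-\frac k2H(Y_e)+O(n^{-b/2}).\tag{11}$$

The Gaussian tail bound gives $\mathbb E|Y_i'-Y_i|\le\exp(-n^b/4)$ for large $n$. Thus the integer variables $Y'_i-Y_i$ and $Y'_o-Y_o$ have entropy $O(1/n)$, and (11) also holds for $Y'$.

*Removing the grid.* Let a vector $U\in\mathbb R^m$ have density $f$, and let $f^\delta$ be obtained by averaging $f$ over each cube of the grid $\delta\mathbb Z^m$. Then

$$H(\lfloor U/\delta\rfloor)=h(U)-m\log\delta+D(f\|f^\delta).$$

For $U=y$ and $U=y_e$ we use only that the last term is nonnegative.

If $f$ is a Gaussian density on $\mathbb R^{k+1}$ with mean $\bar u$ and covariance $C\succeq n^{-b}I$, then points $u,u'$ of the same cube satisfy

$$\log f(u)-\log f(u')\le O\big(\delta n^{b/2}\|C^{-1/2}(u-\bar u)\|+\delta^2n^b\big).$$

Hence $D(f\|f^\delta)=O(n^{-b/2})$. By joint convexity of relative entropy, this bound extends to mixtures of such densities, and so to the density of $y_\star$. Substitute these three estimates into (11) for $Y'$. The terms in $\log\delta$ cancel because $1=(k+1)-\frac k2\cdot2$. ■

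## 4 Main results

Our first result is that the bound $\sqrt{kn}$ of Observation 1 is correct up to the value of the exponent.

**Theorem 7 (Polynomial Dimension)** *For every $k\ge3$ there is a $c>0$ such that, for a random $k$-regular graph, a.a.s. every optimal realization of (2) has dimension greater than $n^c$.*

An optimal realization of dimension $d$ gives $\omega_d(G)=\omega(G)$. So Theorem 7 is a consequence of the following estimate, which is proved in Section 6.

**Theorem 8** *Fix $k\ge3$ and $p>4$. There is a $c>0$ such that a random $k$-regular graph $G$ a.a.s. satisfies*

$$\omega_d(G)\ge(1+c\,d^{-p})\,\omega(G)\qquad\text{for all } 1\le d\le n^c.$$

By Observation 5, optimizing the weights in (1) gains only a polynomially small amount over uniform weights. Nevertheless, it forces many eigenvalues to coincide.

**Corollary 9** *With $c$ as in Theorem 7, for a random $k$-regular graph a.a.s. the eigenvalue $\lambda_{\max}(L_w)$ has multiplicity greater than $n^c$ for every optimal solution $w$ of (1).*

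**Proof.** Its eigenspace contains the rows of an optimal realization. ■

**Remark 10** *Since $\mathrm{tw}(G)+1\le n$, almost all $k$-regular graphs need dimension greater than $(\mathrm{tw}(G)+1)^c$. For fixed $g$, the probability of girth at least $g$ has a positive limit [7], so the same holds for almost all $k$-regular graphs of girth at least $g$. Hence the tree-width bound of [10] has no subpolynomial replacement even for cubic graphs of any prescribed minimum girth. Nor can bipartiteness in their one-dimensional theorem be relaxed to large girth at the price of a subpolynomial dimension.*

Theorem 8 rests on the next result. It holds for all vectors simultaneously, so it may be applied to vectors that arise from an optimization problem on the graph.

**Theorem 11 (Gaussian Moments)** *Fix $k\ge3$, an integer $r\ge1$ and $0<\gamma<1/4$, and let $\mathfrak m_r$ be the $r$-th moment of the standard normal distribution. There is a $c>0$ such that a random $k$-regular graph a.a.s. has the following property. For $\lambda=\pm2\sqrt q$, all $x\in[-1,1]^N$ and all $u\in[-1,1]^2$, the random variable $X=u^\top x_e$ satisfies*

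$$\big|\mathbb EX^r-\mathfrak m_r(\mathbb EX^2)^{r/2}\big|=O\left(\Big(\frac{\|(A-\lambda I)x\|^2}n+n^{-c}\Big)^{\gamma}\right).$$

## 5 Proof of Theorem 11

We add a small multiple of $x$ to the Gaussian vector of Lemma 4. Lemma 6 then bounds the entropy of a star from below in terms of that of an edge. We show that a non-Gaussian moment of $x$ would violate this bound. This requires two lemmas.

The vectors $\mathbf e_1$ and $\mathbf f:=\zeta(\mathbf 1-\mathbf e_1)$ in $\mathbb R^k$ are orthonormal. For a symmetric tensor $T$ of order $m$ on $\mathbb R^k$, let $T^\flat$ be its restriction to their span, viewed as a tensor on $\mathbb R^2$ in this basis. Let $\mathcal T_m$ be the linear space of those $T$ for which $T$ is invariant under permutations of the $k$ coordinates and $T^\flat$ is invariant under the exchange of the two coordinates.

**Lemma 12** *If $m\ge3$ and $0\ne T\in\mathcal T_m$, then $\frac k2\|T^\flat\|^2<\|T\|^2$.*

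**Proof.** Write $T(\mathbf e_j,\cdot)$ for the contraction of $T$ with $\mathbf e_j$, and let $\Pi_j:=\operatorname{lin}\{\mathbf e_j,\mathbf 1\}$. The two invariances give

$$\|T\|^2=k\|T(\mathbf e_1,\cdot)\|^2\qquad\text{and}\qquad\|T^\flat\|^2=2\|T(\mathbf e_1,\cdot)^\flat\|^2.$$

Restriction does not increase the norm, so the weak inequality holds.

Suppose that equality holds. Then $T(\mathbf e_j,\cdot)\in\Pi_j^{\otimes(m-1)}$ for $j=1$, and by symmetry for all $j$. For $j\ne l$ we have $\Pi_j\cap\Pi_l=\operatorname{lin}\{\mathbf 1\}$, because $k\ge3$. Hence $T(\mathbf e_j,\mathbf e_l,\cdot)$ is a multiple of $\mathbf 1^{\otimes(m-2)}$. By permutation invariance it follows that

$$T=\alpha\,\mathbf 1^{\otimes m}+\beta\sum_j\mathbf e_j^{\otimes m}$$

for some $\alpha,\beta\in\mathbb R$. The polynomial

$$\big\langle T,(u_1\mathbf e_1+u_2\mathbf f)^{\otimes m}\big\rangle=\alpha(u_1+q\zeta u_2)^m+\beta(u_1^m+q\zeta^mu_2^m)$$

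must be symmetric in $u_1$ and $u_2$. As $|q\zeta|>1$ and $m\ge3$, the coefficients of $u_1^{m-1}u_2$ and $u_1u_2^{m-1}$ force $\alpha=0$. As $|q\zeta^m|<1$, those of $u_1^m$ and $u_2^m$ then force $\beta=0$. ■

The second lemma is a form of the Wasserstein continuity of entropy, compare [19].

**Lemma 13** *Fix $m$. Let $Z\sim\mathcal N(0,I/2)$ in $\mathbb R^m$ be independent of the square integrable pair $(U,U')$. If $\mathbb E\|U-U'\|^2=O(\theta^2)$ with $0<\theta\le1/2$, then $|h(Z+U)-h(Z+U')|=O(\theta)$.*

**Proof.** Split $Z$ into independent Gaussian summands $Z_1$ and $Z_2$ with covariances $(1-\theta)I/2$ and $\theta I/2$. The mutual information of $(U,U')$ and $Z+U$ is at most that of $(U,U')$ and the pair $(Z_1+U',\,Z_2+U-U')$. With subadditivity of entropy, this gives

$$h(Z+U)-h(Z)\le\big[h(Z_1+U')-h(Z_1)\big]+\big[h(Z_2+U-U')-h(Z_2)\big].$$

The first bracket is at most $h(Z+U')-h(Z)-\frac m2\log(1-\theta)$. The second is at most $\mathbb E\|U-U'\|^2/\theta$, since Gaussians maximize entropy for a given second moment. Exchanging $U$ and $U'$ completes the proof. ■

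**Proof of Theorem 11.** Fix a graph with the properties in Theorem 2 and Lemma 6. Put

$$c:=\min\{a/3,\,b/2\},\qquad\varepsilon:=\|\tilde x\|^2/n+n^{-c},\qquad\theta:=\sqrt\varepsilon.$$

Fix an integer $R\ge\max\{r,3\}$ with $(1-r/R)/4\ge\gamma$, and let $t:=\theta^{1/(2R)}$. Since $X$ is bounded, we may assume that $\varepsilon$ is below any given constant. The same then holds for $\theta$ and $t$.

*Step 1: the entropy bound.* Let $y:=W+tx$ with $W$ from Lemma 4. As $\theta\ge n^{-b/4}$, Lemma 6 applies to $y$ with error $O(\theta)$. By Lemma 4(2),

$$\mathbb E\tilde y_o^2\le\sigma^2+O(\theta^2)=\sigma^2(1+O(\theta)),$$

so $h(\tilde y_o)\le\frac12\log(2\pi e\sigma^2)+O(\theta)$. On the other hand, Lemma 4(3), Lemma 6 and (7) yield

$$\tfrac12\log(2\pi e\sigma^2)-\Lambda\le h(\hat y_\star)+h(\tilde y_o)-\tfrac k2h(\hat y_e)-\Lambda+O(\theta).$$

Therefore $h(\hat y_\star)\ge\frac k2h(\hat y_e)-O(\theta)$.

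Let $C$ be the covariance matrix of $\hat W_\star$ given $(o,j_1,\dots,j_k)$. By Lemma 4(5), $\hat y_\star$ has the law of

$$Z_0+(C-I/2)^{1/2}Z_1+t\hat x_\star,$$

where $Z_0\sim\mathcal N(0,I/2)$ and $Z_1\sim\mathcal N(0,I)$ are independent of each other and of the star. Replacing $C$ by $I$ changes this vector in mean square by $O(\theta^2)+O(\theta^6)\,O(\theta^{-3})=O(\theta^2)$. The same argument applies to $\hat y_e$. By Lemma 13,

$$h(Z+t\hat x_\star)\ge\tfrac k2\,h(Z'+t\hat x_e)-O(\theta),\tag{12}$$

where $Z\in\mathbb R^k$ and $Z'\in\mathbb R^2$ are standard Gaussian vectors independent of the star.

*Step 2: the moment tensors.* All coordinates of $\hat x_\star$ and $\hat x_e$ have the same second moment $s\le4$. Define symmetric tensors $T_m$ on $\mathbb R^k$ and $S_m$ on $\mathbb R^2$ by

$$e^{-s\|\xi\|^2/2}\,\mathbb Ee^{\xi^\top\hat x_\star}=\sum_{m\ge0}\frac{\langle T_m,\xi^{\otimes m}\rangle}{m!},\qquad e^{-s\|\xi\|^2/2}\,\mathbb Ee^{\xi^\top\hat x_e}=\sum_{m\ge0}\frac{\langle S_m,\xi^{\otimes m}\rangle}{m!}.\tag{13}$$

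Equivalently, $T_m=\mathbb E(\hat x_\star+\mathrm i\sqrt sZ)^{\otimes m}$, and similarly for $S_m$. Hence $\|T_m\|,\|S_m\|\le K^m\sqrt{m!}$ for all $m$, with $K=K(k)$.

From $\mathbf 1^\top\tilde x=(k-\lambda)\mathbf 1^\top x$ we get $\mathbb Ex_o=O(\theta)$, so $\|T_1\|=O(\theta)$. Furthermore,

$$\mathbb Ex_ox_{j_1}=\frac{x^\top Ax}{kn}=\rho_1\mathbb Ex_o^2+O(\theta),\qquad\mathbb Ex_{j_1}x_{j_2}=\frac{x^\top(A^2-kI)x}{kqn}=\rho_2\mathbb Ex_o^2+O(\theta).$$

By (5), the matrix $T_2=\mathbb E\hat x_\star\hat x_\star^\top-sI$ also has norm $O(\theta)$.

By (6), the bounded vectors $\hat x_e$ and $(\mathbf e_1^\top\hat x_\star,\mathbf f^\top\hat x_\star)$ differ by $O(\theta)$ in $L^2$. Thus

$$\|S_m-T_m^\flat\|=O(\theta)\qquad\text{for } m\le R.\tag{14}$$

The tensor $T_m$ is invariant under coordinate permutations, and $S_m$ is invariant under the exchange of coordinates. So $T_m$ satisfies the linear equations defining $\mathcal T_m$ up to $O(\theta)$, and hence lies within $O(\theta)$ of $\mathcal T_m$. By Lemma 12 and compactness, there is a constant $c'>0$ with

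$$\tfrac k2\|S_m\|^2\le(1-c')\|T_m\|^2+O(\theta)\qquad\text{for } 3\le m\le R.\tag{15}$$

*Step 3: expanding the entropies.* Put $\tau:=t/\sqrt{1+t^2s}$ and

$$U:=\frac{Z+t\hat x_\star}{\sqrt{1+t^2s}},\qquad U':=\frac{Z'+t\hat x_e}{\sqrt{1+t^2s}}.$$

Since $\mathbb E\|U\|^2=k$, we have

$$h(Z+t\hat x_\star)=\tfrac k2\log\big(2\pi e(1+t^2s)\big)-D(U\|Z).$$

The analogous identity holds for $U'$, with $2$ in place of $k$. So (12) says that

$$D(U\|Z)-\tfrac k2D(U'\|Z')\le O(\theta).\tag{16}$$

Let $\mathcal H_m$ be the Hermite tensors, defined by $e^{\xi^\top z-\|\xi\|^2/2}=\sum_m\langle\mathcal H_m(z),\xi^{\otimes m}\rangle/m!$, and set $F_m:=\tau^m\langle T_m,\mathcal H_m\rangle/m!$. With respect to the standard Gaussian measure, the $F_m$ are orthogonal and satisfy

$$\|F_m\|_{L^2}^2=\frac{\tau^{2m}\|T_m\|^2}{m!}\le(Kt)^{2m},\qquad\|F_m\|_{L^3}\le2^{m/2}\|F_m\|_{L^2}.$$

The last inequality is hypercontractivity [14, Chapter 5]. For small $t$, the series $F:=\sum_{m\ge1}F_m$ therefore converges in $L^3$. By (13),

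$$\mathbb E\big[(1+F(Z))\,e^{\xi^\top Z-\|\xi\|^2/2}\big]=\sum_{m\ge0}\frac{\tau^m\langle T_m,\xi^{\otimes m}\rangle}{m!}=\mathbb E\,e^{\xi^\top U-\|\xi\|^2/2}.$$

Hence $1+F$ is the density of $U$ relative to $Z$. In the same way, the $S_m$ determine the density $1+F'$ of $U'$ relative to $Z'$.

Let $\Delta^2:=\sum_{m=3}^R\tau^{2m}\|T_m\|^2/m!$, so that $\Delta=O(t^3)$. Recall that $t^{2R}=\theta$. The bounds on $T_1$ and $T_2$, together with (14) and (15), give

$$\|F\|_{L^2}^2\ge\Delta^2,\qquad\tfrac k2\|F'\|_{L^2}^2\le(1-c')\Delta^2+O(\theta),\qquad\|F\|_{L^3}+\|F'\|_{L^3}=O(\Delta+\sqrt\theta).$$

Uniformly for $f\ge-1$ we have $(1+f)\log(1+f)=f+f^2/2+O(|f|^3)$. Since $F$ and $F'$ have mean zero, it follows that

$$D(U\|Z)-\tfrac k2D(U'\|Z')\ge\tfrac{c'}2\Delta^2-O(\Delta^3+\theta).$$

For small $t$ the cubic term is absorbed, and (16) yields $\Delta^2=O(\theta)$.

*Step 4: conclusion.* For $1\le m\le r$ we now have

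$$\|T_m\|=O(\sqrt\theta\,t^{-m})=O(\varepsilon^{(1-m/R)/4})=O(\varepsilon^\gamma),$$

and by (14) the same bound holds for $S_m$. As $x_e\mapsto\hat x_e$ is invertible, $X=\xi^\top\hat x_e$ for a bounded vector $\xi$. Comparing coefficients in (13) gives

$$\mathbb EX^r=\mathfrak m_r(s\|\xi\|^2)^{r/2}+O(\varepsilon^\gamma)\qquad\text{and}\qquad\mathbb EX^2=s\|\xi\|^2+O(\theta).$$

Since $\mathfrak m_r=0$ for odd $r$, this proves the theorem. ■

## 6 Proof of Theorem 8

We first show that a realization of small dimension cannot have both almost eigenvectors as its rows and almost unit length on its edges.

**Lemma 14** *Fix $p>4$. There is a $c_1>0$ such that a random $k$-regular graph a.a.s. has the following property. If $\lambda=\pm2\sqrt q$, $\varepsilon\ge n^{-c_1}$, $d\ge1$ and $V\in\mathbb R^{d\times n}$ satisfy*

$$\|V(A-\lambda I)\|^2\le\varepsilon n\qquad\text{and}\qquad\sum_{ij\in E}\big(\|v_i-v_j\|-1\big)^2\le\varepsilon n,\tag{17}$$

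*then $\varepsilon\ge c_1d^{-p}$.*

**Proof.** Fix $\gamma$ with $1/p<\gamma<1/4$. Assume the conclusion of Theorem 11 for $r=4$, and take $c_1\le1$ no larger than the constant $c$ there. We may assume $\varepsilon\le1$.

If $\tilde v_i$ denotes the $i$-th column of $V(A-\lambda I)$, then

$$(k-\lambda)v_i=\tilde v_i+\sum_{j:\,ij\in E}(v_i-v_j).$$

With $\varrho:=k/(k-\lambda)$, (17) therefore gives $\sum_i\max\{\|v_i\|-\varrho,0\}^2=O(\varepsilon n)$. Project every $v_i$ onto the ball of radius $\varrho$ about the origin. This preserves (17) with $O(\varepsilon)$ in place of $\varepsilon$. The edge lengths are now bounded, so their squares and their fourth powers both have average $1+O(\sqrt\varepsilon)$.

Let $\xi$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. For $v\in\mathbb R^d$,

$$\mathbb E(\xi^\top v)^2=\|v\|^2,\qquad\mathbb E(\xi^\top v)^4=\frac{3d}{d+2}\|v\|^4,\qquad\mathbb Ee^{\xi^\top v}\le e^{\|v\|^2/2}.\tag{18}$$

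Put $x:=V^\top\xi$. Let $M_m(x)$ be the average of $(x_i-x_j)^m$ over the edges, for $m=2,4$, and let $Q(x):=3M_2(x)^2-M_4(x)$. By (18) and Jensen's inequality,

$$\mathbb EQ(x)\ge3(\mathbb EM_2(x))^2-\mathbb EM_4(x)=\frac6{d+2}-O(\sqrt\varepsilon).\tag{19}$$

To apply Theorem 11, let $x'$ be obtained by clipping the entries of $x$ to $[-L,L]$, where $L:=1+2\varrho\sqrt{\log(1/\varepsilon)}$. The last bound in (18) gives $\mathbb E(x_i-x'_i)^4=O(\varepsilon^2)$. Using Hölder's inequality for the first estimate and (17) for the second, we obtain

$$\mathbb E|Q(x)-Q(x')|=O(\sqrt\varepsilon),\qquad\mathbb E\|(A-\lambda I)x'\|^2=O(\varepsilon n).$$

For every value of $\xi$, Theorem 11 applies to $x'/L$ with $u=(1,-1)$. It gives

$$|Q(x')|=O\Big(L^4\big(\|(A-\lambda I)x'\|^2/n+\varepsilon\big)^\gamma\Big).$$

By concavity, $\mathbb E|Q(x')|=O(L^4\varepsilon^\gamma)=O(\varepsilon^{1/p})$. Comparison with (19) shows that $1/d=O(\varepsilon^{1/p})$. The claim follows after decreasing $c_1$. ■

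**Proof of Theorem 8.** Let $\lambda=-2\sqrt q$, and let $G$ have the properties in Theorem 2 and Lemma 14. Let $V\in\mathbb R^{d\times n}$ attain $\omega_d(G)=(1+\delta)\,\omega(G)$. We may assume $\delta\le1$. Put $c_2:=\min\{c_1,a/6\}$ and $\varepsilon:=\delta+n^{-c_2}$. Observation 5 gives $\|V\|^2\le(1+O(\varepsilon))\,\omega_*$.

The matrix $P:=A-\lambda I+n^{-a}I$ is positive semidefinite, and (3) yields

$$\sum_{ij\in E}\big(\|v_i-v_j\|^2-1\big)+\operatorname{tr}VPV^\top=O(\varepsilon n).$$

Both terms are nonnegative, so each is $O(\varepsilon n)$. Now $(\ell-1)^2\le\ell^2-1$ for $\ell\ge1$, and $P^2\preceq(2k+1)P$. Hence (17) holds with a constant multiple of $\varepsilon$, and Lemma 14 gives

$$\delta+n^{-c_2}=\Omega(d^{-p}).$$

For $d\le n^{c_2/(2p)}$ we have $n^{-c_2}\le n^{-c_2/2}d^{-p}$. So $\delta=\Omega(d^{-p})$ for large $n$, uniformly in this range of $d$. ■

## 7 The other end of the spectrum

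Problem (1) was introduced in [10] as a counterpart of Fiedler's absolute algebraic connectivity [9], in which the second smallest eigenvalue of $L_w$ is maximized. The realization problem dual to the latter, studied in [11], is

$$\max\Big\{\sum_{i\in N}\|v_i\|^2:\ \sum_{i\in N}v_i=0,\ \|v_i-v_j\|\le1\text{ for } ij\in E\Big\}.\tag{20}$$

Lemma 14 covers both signs of $\lambda$, so we only need a substitute for Observation 5.

**Theorem 15** *For every $k\ge3$ there is a $c>0$ such that, for a random $k$-regular graph, a.a.s. every optimal realization of (20) has dimension greater than $n^c$.*

**Proof.** Apply Lemma 4 with $\lambda=2\sqrt q$ and $\theta=n^{-a/6}$. Write $\Sigma$ as the Gram matrix of vectors $z_i$, and put $u_i:=z_i/\|z_i\|$. There is an $\ell>0$ with $2(1-\lambda/k)\le\ell^2\le2(1-\lambda/k)+O(\theta)$ such that $\|u_i-u_j\|\le\ell$ on all edges not meeting $B_2$. Define

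$$\beta:=\min\{1,2(1-\lambda/k)\},\qquad\phi_i:=\min\{1,\beta\operatorname{dist}(i,B_2)\},\qquad v_i:=\phi_iu_i/\ell.$$

An edge meeting $B_2$ has length at most $\beta/\ell\le1$. Every other edge satisfies

$$\ell^2\|v_i-v_j\|^2=\phi_i\phi_j\|u_i-u_j\|^2+(\phi_i-\phi_j)^2\le\ell^2\big(\phi_i\phi_j+|\phi_i-\phi_j|\big)\le\ell^2.$$

Only $O(\theta^6n)$ nodes have $\phi_i<1$. By parts 1 and 4 of Lemma 4, the average of $\|\phi_iu_i-z_i/\sqrt{s_0}\|^2$ is therefore $O(\theta^2)$. By part 2,

$$\Big\|\sum_iz_i\Big\|^2=\frac{\mathbb E(\mathbf 1^\top\tilde W)^2}{(k-\lambda)^2}=O(\theta n^2).$$

So the barycenter of the $v_i$ has squared norm $O(\theta)$. Moving it to the origin gives a feasible solution of (20) with value $(1-O(\theta))|E|/(k-\lambda)$.

Now let $V\in\mathbb R^{d\times n}$ be optimal. Its rows lie in $\mathbf 1^\perp$, and $P:=(\lambda+n^{-a})I-A$ is positive semidefinite on this invariant subspace. By (3),

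$$\sum_{ij\in E}\big(1-\|v_i-v_j\|^2\big)+\operatorname{tr}VPV^\top=|E|-(k-\lambda-n^{-a})\|V\|^2\le O(\theta n).$$

Both terms on the left are nonnegative. As in Section 6, (17) holds with $\varepsilon$ a constant multiple of $n^{-c_2}$. Lemma 14 with $p=5$ gives $d=\Omega(n^{c_2/5})$. ■

The exponent $c$ in Theorems 7 and 15 depends on the exponent in the local law, and we have not made it explicit. Our argument does not approach the upper exponent $1/2$ of Observation 1. For mean-field spin glasses with many components, Aspelmeier and Moore [3] predict ground states spanning about $n^{2/5}$ dimensions. Whether $2/5$ is also the exponent for (2) on random regular graphs remains open.
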